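# Sensor Saturation in the Source Localization Problem: A min(k, log n)² Law, Sharp for Spherical Heads

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many sensors are needed before further sensors stop helping source localization. We consider $k$ current dipoles in a known, smoothly layered three-dimensional head with a homogeneous brain, observed over $n$ trials in spatially white Gaussian noise. For sources of bounded total moment, we show that $O(\min\{k,\log n\}^2)$ small electrodes covering the scalp are as informative as the entire continuous scalp potential, for every bounded loss, up to a fixed additive error and a constant factor in trials. The $O(k^2)$ bound holds at every noise level and needs no assumption on the separation or strength of the dipoles. In spherical heads with sources in a shell, the order $\min\{k,\log n\}^2$ is also necessary, even for arbitrary linear sensors, although the source has only $6k$ parameters. Below this threshold, extra trials are a poor substitute for electrodes. With $\kappa=\min\{k,\log n\}$ large, every array of $m\ge\kappa$ small electrodes on a spherical head needs $\exp(c\kappa^2/m)$ times as many trials as the continuum to distinguish some pair of sources in opposite hemispheres.**

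## I. Introduction

Electroencephalography (EEG) locates neural activity from potentials measured on the scalp. The activity is modeled by current dipoles, whose fields are strongly blurred by the skull and other tissues [2]. A basic design question is how many electrodes are worth using, and how this depends on the noise level.

The usual answer is a spatial Nyquist rate. One chooses a band containing most of the energy of a single dipole's signal, and samples that band [2], [3]. Grover and Venkatesh [4] argued that such estimates can understate the value of dense arrays. The difficulty is that inference depends on *differences* between candidate signals. When several dipoles nearly cancel, the discarded part of the spectrum may carry the whole difference. Cramér–Rao calculations [5] and ideal-observer simulations [6] compare particular arrays on particular sources, while the information-theoretic bound of [7] treats the unsampled potential.

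Venkatesh and Grover [1] made the dependence on the number of sensors $m$ explicit, for one source on a circle. For sensors that integrate white noise, they found numerically that their minimax lower bound saturates in $m$, and that saturation comes later as the number of trials $n$ grows. They left open both the analytical trade-off between $m$ and $n$ and the treatment of spherical and realistic heads.

This paper studies that trade-off in three dimensions, for $k$ dipoles. We compare an array directly with continuous observation of the scalp, so that one result covers all estimators and all bounded losses. For sources of bounded total moment in a smoothly layered head, saturation occurs by

$$m\approx\min\{k,\log n\}^2$$

up to constants, and this order is exact in spherical heads. There, the useful number of sensors grows like $\log^2n$ until it reaches order $k^2$, and then stops growing.

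The term $\log^2n$ is what one expects from exponentially decaying singular values [4], [8]. The main contributions are the term $k^2$, its uniformity as dipoles collide and noise vanishes, and the exponential penalty for using fewer electrodes.

The closest results we know concern other inverse problems. Finitely many measurements suffice for Lipschitz-stable finite-dimensional classes [9]. For the Calderón problem in dimension $d$, order $(\log C_{\mathcal M})^{d-1}$ electrodes suffice, where $C_{\mathcal M}$ is a stability constant of the class [10]. Dipoles that may collide have no uniform Lipschitz constant for their parameters, and Proposition 1 below takes its place. Comparisons of discrete and white-noise experiments appear in [11], and for electrodes in [12]. There, the number of measurements grows as the noise decreases.

Our proofs use several existing ideas:

- Complex harmonic polynomials turn dipole fields into power sums, as in [13]. We bound these sums in the manner of Turán [14].
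- We use a frequency function [15] and propagation of smallness across interfaces [16].
- We localize with a preliminary estimate, as in [17].
- The exponent $k^2/m$ parallels the growth of polynomials bounded at equally spaced points [18].

Section II sets up the model. Section III states and proves the bounds, and Section IV discusses their limits. Two lemmas are proved in the appendices.

## II. Source Localization in 3D

### A. The head

The head is a bounded domain $\Omega\subset\mathbb R^3$ with smooth connected boundary $\Gamma$, the scalp. Finitely many disjoint, nested, smooth, closed, connected surfaces divide it into layers. The innermost region is the brain $B$. The conductivity $\sigma(x)$ is a known, symmetric, uniformly positive definite matrix. It is Lipschitz on each layer and equals the identity on $B$. Sources lie in a compact set $K\subset B$ with nonempty interior.

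We call the head *spherical* if $\Omega$ is the unit ball, the layers are concentric, $\sigma$ is scalar and radial, and

$$B=\{|x|<r_0\},\qquad K=\{r_1\le|x|\le r_2\},\qquad 0<r_1<r_2<r_0.$$

### B. Signal model

A source $\mu$ consists of dipoles with locations $\theta_j\in K$ and moments $q_j\in\mathbb R^3$. It is the distribution $\langle\mu,h\rangle=\sum_jq_j\cdot\nabla h(\theta_j)$, and its total moment is $|\mu|=\sum_j|q_j|$. Let $\mathcal D_k$ be the set of sources with at most $k$ dipoles, and let $\mathcal D_k^1$ be the subset with $|\mu|\le1$.

The potential $u_\mu$ solves

$$-\nabla\cdot\sigma\nabla u_\mu=\mu\quad\text{in }\Omega,\tag{1}$$

with zero flux and zero mean on $\Gamma$. The signal is $f_\mu=u_\mu|_\Gamma$. We normalize area on $\Gamma$ to total mass one and write $\|\cdot\|$ for the norm of $L^2(\Gamma)$.

### C. Sensor and noise models

Averaging $n$ trials of the *continuum* experiment gives

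$$Y=f_\mu+n^{-1/2}W,\tag{2}$$

where $W$ is Gaussian white noise on $\Gamma$. We allow real $n>0$, absorbing the noise variance into $n$.

A *linear array* of $m$ sensors observes $\mathbf PY$, where $\mathbf P$ is an orthogonal projection of rank $m$. Any $m$ linearly independent bounded functionals of $Y$ are equivalent to such an array.

An *electrode array* is the special case in which $\mathbf P$ averages over disjoint measurable sets $E_1,\dots,E_m\subset\Gamma$ of positive area and geodesic diameter at most $A/\sqrt m$. It is *full* if these sets cover $\Gamma$. This is the integrator model of [1] on a surface. We fix $A$ large enough that full arrays exist for every $m$.

Constants $c,C>0$ depend only on the head, $K$ and $A$, and may change between occurrences.

## III. Bounds on the Number of Sensors

### A. Preliminaries

Suppose two sources have signals differing by $g$, and put $s=\sqrt n\|\mathbf Pg\|$. With $Q$ the standard Gaussian tail, the least average probability of error in testing between them, and the total variation distance between their laws, are

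$$P_e=Q(s/2),\qquad \mathrm{TV}=1-2Q(s/2)\le s/2.\tag{3}$$

Thus the array needs $\|g\|^2/\|\mathbf Pg\|^2$ times as many trials as the continuum for this test.

*Definition 1:* An array with $n'$ trials *emulates* the continuum with $n$ trials on a class $\mathcal F$, to within $\eta$, if some randomized function of the array data has a law within $\eta$ of (2) in total variation, for every $\mu\in\mathcal F$. The function may not depend on $\mu$.

This says that Le Cam's deficiency is at most $\eta$ [19]. Any estimator for the continuum can then be run on the emulated data. For every loss with values in $[0,1]$ and every subclass of $\mathcal F$, the array's minimax risk therefore exceeds the continuum's by at most $\eta$. Emulation also implies, for every pair of sources in $\mathcal F$,

$$\mathrm{TV}_{\text{continuum}}\le\mathrm{TV}_{\text{array}}+2\eta.\tag{4}$$

*Definition 2:* The *saturation number* $m^*(k,n)$ is the least $m\ge1$ for which some linear array of $m$ sensors with $2n$ trials emulates the continuum with $n$ trials on $\mathcal D_k^1$, to within $1/10$.

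Besides standard elliptic regularity, we use the following case of a theorem of Cârstea and Wang.

*Theorem 1 ([16, Thm. 1.1]):* Let $O$ be a bounded Lipschitz domain divided into two components by a $C^2$ surface. Let $\sigma$ be uniformly positive definite and Lipschitz on each component. Let $O'\Subset O$ be open and connected, and contain a ball $O''$. There are $C$ and $\alpha\in(0,1)$ such that every weak solution $u\in H^1(O)$ of $\nabla\cdot\sigma\nabla u=0$ satisfies

$$\|u\|_{L^2(O')}\le C\|u\|_{L^2(O'')}^{\alpha}\|u\|_{L^2(O)}^{1-\alpha}.$$

### B. Main results

For $n\ge3$, write $\kappa=\min\{k,\log n\}$.

*Theorem 2:* For every head of Section II, every $k\ge1$ and every $n\ge3$,

$$c\min\{k,\log^2n\}\le m^*(k,n)\le C\min\{k^2,\log^2n\}.\tag{5}$$

The upper bound is achieved by every full electrode array with at least that many electrodes. In a spherical head,

$$c\kappa^2\le m^*(k,n)\le C\kappa^2.$$

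The next two theorems refine the two directions.

*Theorem 3:* Consider any head of Section II and any full array of $m$ electrodes. Let $0<\varepsilon,\eta\le1/2$.

(a) For all $\mu,\nu\in\mathcal D_k$,

$$\|\mathbf P(f_\mu-f_\nu)\|^2\ge(1-Ck^2/m)\|f_\mu-f_\nu\|^2.\tag{6}$$

(b) Suppose that

$$m\ge\frac C\varepsilon\Big(k+\log\frac1{\varepsilon\eta}\Big)^2.$$

Then, for every $n>0$, the array with $(1+\varepsilon)n$ trials emulates the continuum with $n$ trials on $\mathcal D_k$, to within $\eta$. Moreover, for every $\mu\in\mathcal D_k$, the emulated data $\tilde Y$ satisfy

$$\mathbb E\,\ell(\tilde Y)\le(1+\eta)\big(\mathbb E\,\ell(Y)^{1+\eta}\big)^{1/(1+\eta)}\tag{7}$$

for every measurable $\ell\ge0$.

(c) For $n\ge3$, part (b) holds on $\bigcup_k\mathcal D_k^1$ with $k$ replaced by $\log n$ in the condition on $m$.

In (7), $\ell$ can be the squared localization error of any estimator. The comparison is multiplicative, so it remains informative as that error tends to zero.

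*Theorem 4:* Consider a spherical head, and let $\kappa\ge C$ and $0<\Delta\le n^{1/4}$. For every array of $m$ sensors there are $\mu_0,\mu_1\in\mathcal D_k^1$, supported on opposite radii, such that

$$\sqrt n\|f_{\mu_0}-f_{\mu_1}\|=\Delta,\qquad \sqrt n\|\mathbf P(f_{\mu_0}-f_{\mu_1})\|\le\Delta\sqrt{\mathcal E},\tag{8}$$

where

$$\mathcal E=\begin{cases}Cm/\kappa^2&\text{for a linear array},\\ \exp\big(-c\kappa^2/(m+\kappa)\big)&\text{for an electrode array}.\end{cases}\tag{9}$$

To interpret this as a localization bound, ask an estimator to report one point, and charge it the squared distance to the nearest dipole. The two supports are at least $2r_1$ apart. By (3) and the two-point method [20, Ch. 2], the minimax risk over $\{\mu_0,\mu_1\}$ is at most $4Q(\Delta/2)$ for the continuum. For the array with $\lambda n$ trials, it is at least

$$r_1^2\,Q\big(\Delta\sqrt{\lambda\mathcal E}/2\big).$$

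This risk stays bounded away from zero until $\lambda$ is of order $1/(\Delta^2\mathcal E)$.

### C. Sparse sources are effectively band-limited

We show that a signal from $k$ dipoles has spatial frequency $O(k)$, however much the dipoles cancel. Let

$$U_\mu(y)=\Big\langle\mu,\frac1{4\pi|\cdot-y|}\Big\rangle$$

be the free-space potential.

*Lemma 1:* If $\mu\in\mathcal D_k$ has no dipole within distance $8r$ of $y$, then

$$\sup_{|x-y|\le2r}|U_\mu(x)|\le C^k\sup_{|x-y|\le r}|U_\mu(x)|,$$

with an absolute constant $C$.

*Proof:* Take $y=0$ and $r=1$. Each dipole is a limit of two opposite charges. It therefore suffices to treat $U=\sum_{j=1}^Na_j/|x-\theta_j|$, with $N=2k$ and $|\theta_j|\ge8$. Normalize so that $|U|\le1$ on the unit ball.

Put $b_j=a_j/|\theta_j|$ and $\vartheta_j=\theta_j/|\theta_j|^2$. For unit $x$ and $0\le t\le2$, the Legendre expansion gives

$$U(tx)=\sum_{l\ge0}t^lU_l(x),\qquad U_l(x)=\sum_jb_j|\vartheta_j|^lP_l\Big(x\cdot\frac{\vartheta_j}{|\vartheta_j|}\Big).$$

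For $w=v+iv'$ with $v,v'$ orthonormal, define the power sums

$$s_l(w)=\sum_jb_jz_j^l,\qquad z_j=\vartheta_j\cdot w,\qquad |z_j|\le1/8.$$

The function $x\mapsto(x\cdot w)^l$ is a spherical harmonic of degree $l$, bounded by one on the unit sphere. The reproducing property of $(2l+1)P_l$ gives

$$s_l(w)=(2l+1)\int_{\mathbb S^2}(x\cdot w)^lU(x)\,dx,$$

and hence $|s_l(w)|\le2l+1$.

Now write $\sum_ls_l\zeta^l=p(\zeta)/q(\zeta)$, with $q=\prod_j(1-z_j\zeta)$ and $\deg p<N$. The polynomial $p$ is a truncation of $q\sum_{l<N}s_l\zeta^l$. The absolute values of its coefficients therefore sum to at most $(9/8)^NN^2$. On $|\zeta|=4$ we have $|q|\ge2^{-N}$, so Cauchy's estimate yields

$$|s_l(w)|\le9^NN^2\,4^{-l}\qquad(l\ge0).$$

By Laplace's integral for $P_l$, the value $U_l(x)$ is the average of $s_l(x+iv')$ over unit vectors $v'\perp x$. Thus $U_l$ obeys the same bound. Summing gives $|U(tx)|\le2\cdot9^NN^2$. ■

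To carry this estimate to the scalp, write $B_s=\{x\in B:\operatorname{dist}(x,\partial B)>s\}$. Fix $\delta$ so small that $K\subset B_{5\delta}$ and that $\partial B_s$ is smooth and connected for $s\le5\delta$. Let $\chi$ be a smooth cutoff that equals one on $B_{3\delta}$ and vanishes outside $B_{2\delta}$. Set

$$S=B_{2\delta}\setminus\overline{B_{3\delta}},\qquad M_\mu=\sup_{\overline\Omega\setminus B_{4\delta}}|U_\mu|.$$

Let $\tau(x)=\operatorname{dist}(x,\Gamma)$ and $T_t=\{x\in\Omega:\tau(x)<t\}$. Fix $t_0$ so that $T_{3t_0}$ lies in the outermost layer and $\tau$ is smooth on its closure. Let $X$ be the closed subspace of $H^1(T_{3t_0})$ consisting of solutions of $\nabla\cdot\sigma\nabla u=0$ with zero flux on $\Gamma$.

The function $u_\mu-\chi U_\mu$ solves (1) with right-hand side $2\nabla\chi\cdot\nabla U_\mu+U_\mu\Delta\chi$. Interior estimates for harmonic functions bound this by $CM_\mu$. The energy estimate then gives

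$$\|u_\mu\|_{L^2(\Omega\setminus B_{4\delta})}+\|u_\mu\|_X\le CM_\mu,\qquad M_\mu\le C|\mu|.\tag{10}$$

Testing (1) against $\chi h$, for $h$ harmonic in $B$, gives

$$\langle\mu,h\rangle=-\int_Su_\mu\,\Delta(\chi h).\tag{11}$$

*Lemma 2:* Let $u\in X$ have trace $f$ on $\Gamma$, and let $L\ge1$.

(a) If $\|u\|_X\le e^L\|u\|_{L^2(T_{t_0})}$, then $\|u\|_X\le e^{CL}\|f\|$.

(b) If $\|u\|_X\le e^L\|f\|$, then $\|\nabla_\Gamma f\|\le CL\|f\|$.

The proof is in Appendix A.

*Lemma 3:* If $L\ge1$ and $M_\mu\le e^L\|u_\mu\|_{L^2(S)}$, then $M_\mu\le e^{CL}\|f_\mu\|$.

*Proof:* Apply Theorem 1 to successive pairs of adjacent layers, starting from a ball in $T_{t_0}$ and taking $B\setminus\overline{B_{4\delta}}$ as the last layer. Together with (10), this gives

$$\|u_\mu\|_{L^2(S)}\le C\|u_\mu\|_{L^2(T_{t_0})}^\alpha M_\mu^{1-\alpha}$$

for a fixed $\alpha>0$. The hypothesis now implies $M_\mu\le e^{CL}\|u_\mu\|_{L^2(T_{t_0})}$. By (10), Lemma 2(a) applies with $CL$ in place of $L$, and the claim follows. ■

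*Proposition 1:* Every $\mu\in\mathcal D_k$ satisfies

$$\|u_\mu\|_X\le e^{Ck}\|f_\mu\|,\qquad\|\nabla_\Gamma f_\mu\|\le Ck\|f_\mu\|.\tag{12}$$

*Proof:* Fix a closed ball $O$ outside $\overline\Omega$, of radius $r<\delta/8$. The set $\mathbb R^3\setminus B_{4\delta}$ is connected and has distance at least $\delta$ from $K$. Within this set, each point of $\overline\Omega\setminus B_{4\delta}$ can be reached from the center of $O$ by a bounded number of steps of length at most $r$. Applying Lemma 1 at each step gives $M_\mu\le C^k\sup_O|U_\mu|$.

Taking $h=1/(4\pi|\cdot-y|)$ in (11), for $y\in O$, gives $\sup_O|U_\mu|\le C\|u_\mu\|_{L^2(S)}$. Lemma 3 and (10) prove the first inequality. Lemma 2(b) proves the second. ■

### D. Emulating the continuum

*Proof of Theorem 3:* We first show that a full electrode array satisfies

$$\|(\mathbf I-\mathbf P)f\|\le Cm^{-1/2}\|\nabla_\Gamma f\|.\tag{13}$$

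Choose a maximal $A/\sqrt m$-separated set in $\Gamma$. The geodesic balls of radius $2A/\sqrt m$ about its points have bounded overlap, and each electrode lies in one of them. On an electrode, the electrode mean approximates $f$ at least as well as the mean over that ball. Summing the Poincaré inequalities for the balls proves (13).

Since $\mu-\nu\in\mathcal D_{2k}$, part (a) follows from (12) and (13).

For (b), put $L=c_0\sqrt{\varepsilon m}$, with $c_0$ a small constant. Increasing $C$ in the hypothesis makes $L$ an arbitrarily large multiple of $k+\log(1/\varepsilon\eta)$.

The trace map $X\to L^2(\Gamma)$ is compact. Let $V$ be the span of its left singular vectors with singular values at least $e^{-L}$, and let $\mathbf\Pi$ project onto $V$. Each $v\in V$ is the trace of some $u$ with $\|u\|_X\le e^L\|v\|$. Lemma 2(b) and (13) therefore give, for small enough $c_0$,

$$\|\mathbf Pv\|^2\ge(1-\varepsilon/3)\|v\|^2\qquad(v\in V).\tag{14}$$

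The definition of $V$ also gives

$$\|(\mathbf I-\mathbf\Pi)f_\mu\|\le e^{-L}\|u_\mu\|_X\tag{15}$$

for every source $\mu$. Let $\mathbf Ry$ be the element $v\in V$ minimizing $\|y-\mathbf Pv\|$. This linear map satisfies $\mathbf{RP}v=v$ on $V$, and (14) gives $\|\mathbf R\|^2\le1+\varepsilon/2$.

Split the array data into two independent observations,

$$Y_i=\mathbf Pf_\mu+n_i^{-1/2}\xi_i,\qquad n_1=\varepsilon n/2,\quad n_2=(1+\varepsilon/2)n,$$

where the $\xi_i$ are standard Gaussian vectors in the range of $\mathbf P$. For arbitrary real $n_i$, this is done by adding and subtracting suitable multiples of an independent Gaussian vector.

From a countable dense subset of $\{f_\nu:\nu\in\mathcal D_k\}$, choose the first $\hat f$ for which $\|Y_1-\mathbf P\hat f\|$ is within $n_1^{-1/2}$ of its infimum. Put $g=f_\mu-\hat f$. By part (a),

$$\|g\|\le2\|\mathbf Pg\|\le2(2\|\xi_1\|+1)/\sqrt{n_1}.$$

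By (12) and (15), $\|(\mathbf I-\mathbf\Pi)g\|\le e^{-L/2}\|g\|$.

The operator $n^{-1}\mathbf I-n_2^{-1}\mathbf{RR}^*$ is positive semidefinite. Let $\xi'$ be independent centered Gaussian noise with this covariance, and output

$$\tilde Y=\hat f+\mathbf R(Y_2-\mathbf P\hat f)+\xi'.$$

Conditionally on $Y_1$, this has the law of $f_\mu-b+n^{-1/2}W$, where

$$b=(\mathbf I-\mathbf{RP})g=(\mathbf I-\mathbf{RP})(\mathbf I-\mathbf\Pi)g.$$

Since $\|\mathbf I-\mathbf{RP}\|\le3$, we obtain

$$s:=\sqrt n\|b\|\le\beta(\|\xi_1\|+1),\qquad\beta=17\varepsilon^{-1/2}e^{-L/2}.$$

The noise level $n$ has canceled. Also,

$$\beta^2m=\frac{289L^2e^{-L}}{c_0^2\varepsilon^2}\le\frac{\eta^2}{100}.$$

By (3) and convexity, the total variation error is at most $\mathbb Es/2\le\beta\sqrt m\le\eta$.

The conditional likelihood ratio of $\tilde Y$ to $Y$ has $L^{1+1/\eta}$ norm $\exp(s^2/2\eta)$. With $t=\beta^2/\eta\le\eta/(100m)$,

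$$\mathbb E\,e^{s^2/2\eta}\le e^t(1-2t)^{-m/2}\le e^{3\eta/100}\le1+\eta.$$

Hölder's inequality proves (7).

For (c), use the same construction with $\hat f=0$. By (10) and (15), $s\le C\sqrt n\,e^{-L}\le\eta/10$. Both conclusions follow as before. ■

### E. Lower bounds from pairs of sources

Until the proof of Theorem 2, the head is spherical. For an axis $a\in\mathbb S^2$, the functions

$$p_l^a(x)=\sqrt{2l+1}\,P_l(a\cdot x)$$

are orthonormal. Let $\mathcal Z_L^a$ be the span of $p_1^a,\dots,p_L^a$. A general spherical polynomial of degree $L$ has order $L^2$ coefficients, but these axially symmetric ones can be synthesized with only $O(L)$ dipoles.

*Lemma 4:* Let $L\ge1$, and let $f\in\mathcal Z_L^a$ have norm one. On either segment $\pm[r_1,r_2]a$ there is a source $\nu$ with at most $C_0L$ dipoles, all parallel to $a$, such that

$$|\nu|\le e^{C_1L},\qquad\|f_\nu-f\|\le e^{-L}.$$

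Here $C_0,C_1$ are constants, and the construction commutes with rotations.

The proof is in Appendix B. We next hide such a polynomial from the electrodes.

*Lemma 5:* There is $c_2>0$ with the following property. For every electrode array with $L\le m\le c_2L^2$, there are an axis $a$, an integer $J$ with $\max\{6,cL^2/m\}\le J\le L$, and a unit-norm $f\in\mathcal Z_L^a$ such that $\|\mathbf Pf\|^2\le e^{-J}$.

*Proof:* Put

$$D=\lceil10^6m/L\rceil,\qquad J=\lfloor L/2D\rfloor,\qquad R=100\pi/D.$$

For small $c_2$, we have $J\ge L^2/(8\cdot10^6m)$ and $J\ge A^2+6$.

A cap of radius $r$ has area at most $r^2/4$. Averaged over its center, the number of electrodes meeting a cap of radius $R$ is thus at most

$$\frac m4\Big(R+\frac A{\sqrt m}\Big)^2\le\frac{mR^2+A^2}2\le J-1.$$

Choose a center $a$ for which this bound holds. Let $\gamma$ denote the angle from $a$, and set

$$\varphi=\Big(\frac{\sin(D\gamma/2)}{D\sin(\gamma/2)}\Big)^2.$$

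This is a polynomial of degree $D-1$ in $\cos\gamma$, and its range is $[0,1]$.

The functions $f=\varphi^Jq(\varphi)$, with $q$ a polynomial of degree at most $J$, form a space of dimension $J+1$. Choose one of norm one that has zero mean on $\Gamma$ and on every electrode meeting the cap. These are at most $J$ linear conditions. The degree of $f$ is less than $2JD\le L$, so $f\in\mathcal Z_L^a$, and Cauchy–Schwarz gives $\sup|f|\le2JD$.

It follows that $|q|\le2^J\cdot2JD$ on $[1/2,1]$. Chebyshev's bound on polynomial growth gives $|q|\le12^J\cdot2JD$ on $[0,1]$. Outside the cap,

$$\varphi\le(\pi/D\gamma)^2=10^{-4}(R/\gamma)^2.$$

Only electrodes outside the cap contribute to $\mathbf Pf$. Therefore

$$\|\mathbf Pf\|^2\le\int_{\gamma>R}f^2\le144^J(2JD)^2\,10^{-8J}\int_R^\infty\Big(\frac R\gamma\Big)^4\frac{\gamma\,d\gamma}2.$$

The right side equals $10^4\pi^2J^2(144\cdot10^{-8})^J$, which is at most $e^{-J}$. ■

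*Proof of Theorem 4:* Take $L=\lfloor c\kappa\rfloor$, with $c$ so small that $C_0L\le k$ and $e^{C_1L}\le n^{1/4}$. We may assume that $L$ is large.

Given a unit-norm $f\in\mathcal Z_L^a$, use Lemma 4 to approximate $f$ by a source $\nu_0$ on $[r_1,r_2]a$. Likewise approximate $-f$ by $\nu_1$ on the opposite segment. Then $g=(f_{\nu_0}-f_{\nu_1})/2$ satisfies $\|g-f\|\le e^{-L}$.

Multiply both sources by $\Delta/(2\sqrt n\|g\|)\le n^{-1/4}$. The resulting sources lie in $\mathcal D_k^1$ and satisfy the equality in (8). It remains to choose $f$ so that $\|\mathbf Pg\|^2\le\mathcal E\|g\|^2$. We have

$$\|\mathbf Pg\|/\|g\|\le2\big(\|\mathbf Pf\|+e^{-L}\big).\tag{16}$$

Let $\mathbf\Pi_l$ project onto the spherical harmonics of degree $l$. The addition theorem gives, for a uniformly random axis and fixed coefficients $c_l$,

$$\mathbb E_a\Big\|\mathbf P\sum_lc_lp_l^a\Big\|^2=\sum_lc_l^2\,\frac{\operatorname{tr}(\mathbf{P\Pi}_l)}{2l+1}.\tag{17}$$

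*Linear arrays.* Take $c_l^2=(2l+1)/(L^2+2L)$ for $1\le l\le L$. Since $\sum_l\operatorname{tr}(\mathbf{P\Pi}_l)=m$, some axis gives $\|\mathbf Pf\|^2\le m/L^2$. Now apply (16).

*Electrodes, $m\le c_2L^2$.* If $m<L$, a dimension count gives a unit-norm $f\in\mathcal Z_L^a$ with $\mathbf Pf=0$. Otherwise, Lemma 5 bounds (16) by $4e^{-J/2}\le e^{-J/4}$. Both cases give (9).

*Electrodes, $m>c_2L^2$.* Take $f=p_L^a$. The signal $g$ is axially symmetric, its coefficients do not depend on $a$, and at least half its energy has degree $L$. By (17),

$$\mathbb E_a\|(\mathbf I-\mathbf P)g\|^2\ge\tfrac12\|g\|^2\,\Big(1-\frac{\operatorname{tr}(\mathbf{P\Pi}_L)}{2L+1}\Big).$$

If $E_0$ is the uncovered part of the sphere, the last factor equals

$$|E_0|+\sum_{i=1}^m\frac1{|E_i|}\iint_{E_i\times E_i}\big(1-P_L(x\cdot y)\big)\,dx\,dy.\tag{18}$$

Recall that

$$P_L(\cos\gamma)=\sum_{j=0}^L4^{-L}\binom{2j}j\binom{2L-2j}{L-j}\cos\big((L-2j)\gamma\big).$$

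The coefficients sum to one and are each at least $1/(4(L+1))$. Hence

$$1-P_L(\cos\gamma)\ge\frac14\Big(1-\frac{\sin((L+1)\gamma)}{(L+1)\sin\gamma}\Big)\ge c\min\{1,L^2\sin^2\gamma\}.$$

For fixed $x$, the points $y$ whose angle from $x$ satisfies $\sin^2\gamma<s$ occupy area at most $s$. Thus $\sin^2\gamma\ge|E_i|/2$ on at least half of $E_i$, and the $i$-th term of (18) is at least $c|E_i|\min\{1,L^2|E_i|\}$.

Electrodes of area below $1/(2m)$ cover at most half the sphere. So (18) is at least $cL^2/m$. Some axis therefore gives $\|\mathbf Pg\|^2\le(1-cL^2/m)\|g\|^2$, which proves (9). ■

*Proof of Theorem 2:* The upper bounds follow from Theorem 3(b) and (c), with $\varepsilon=1/2$ and $\eta=1/10$. Since $m^*\ge1$, it suffices to prove the lower bounds when $k$ and $n$ are large.

In a spherical head, apply Theorem 4 with $\Delta=4$. The two continuum laws have total variation distance $1-2Q(2)>0.95$. The array laws with $2n$ trials have distance at most $2\sqrt{2\mathcal E}$. By (4), emulation requires $\mathcal E\ge1/20$, and hence $m\ge c\kappa^2$.

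In a general head, let $L=\lfloor\sqrt m\rfloor+1$. Choose coordinates so that $K$ contains a fixed square in the plane $x_3=0$. Place vertical dipoles with strengths $b_{ij}$ on an equally spaced $L\times L$ grid in this square. Since $L^2>m$, we can choose the resulting source $\mu$ with $|\mu|=1$ and $\mathbf Pf_\mu=0$.

Let $p_{ij}(x_1,x_2)$ be the tensor-product Lagrange polynomials of the grid. They have degree at most $2L$, and the absolute values of their coefficients sum to at most $C^L$. The polynomials

$$h_{ij}=\sum_{r\ge0}\frac{(-1)^rx_3^{2r+1}}{(2r+1)!}(\partial_1^2+\partial_2^2)^rp_{ij}$$

are harmonic and obey a coefficient bound of the same form. They satisfy $\partial_3h_{ij}=p_{ij}$ on the plane, so $\langle\mu,h_{ij}\rangle=b_{ij}$.

Summing (11) over the grid gives $1\le C^L\|u_\mu\|_{L^2(S)}$. Since $M_\mu\le C$, Lemma 3 applies with $CL$ in place of $L$. Using (10) again,

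$$1\le C^LM_\mu\le e^{CL}\|f_\mu\|.$$

If $m\le c\min\{k,\log^2n\}$, then $\mu\in\mathcal D_k^1$ and $\sqrt n\|f_\mu\|\ge4$. The array cannot distinguish $\mu$ from the zero source, so (4) rules out emulation. ■

## IV. Discussion

The numerical observation in [1], that more trials justify more sensors, has a precise three-dimensional counterpart and a precise limit. In a spherical head, the saturation number grows like $\log^2n$ while $\log n\le k$. After that it is of order $k^2$, regardless of further averaging. For a single dipole in any head of Section II, a fixed number of electrodes suffices at every noise level.

The quadratic dependence on $k$ has a simple explanation. A chain of $k$ dipoles can produce detail at scale $1/k$, and rotating the chain moves that detail anywhere on the sphere. The array is fixed before the source is known, so it must resolve this scale everywhere. The resulting lower bounds are worst-case statements, and they use strongly canceling sources. They do not say that well-separated dipoles need $k^2$ electrodes.

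Two gaps remain. First, (6) and (9) show that, in a spherical head with $k$ large and $m\ge Ck^2$, full electrode arrays lose a worst-case fraction of order $k^2/m$ of the information in a two-point test. For $k\ll m\ll k^2$, we prove that the trial penalty is at least $\exp(ck^2/m)$, but we do not have an array that attains it. Second, the $k^2$ lower bound uses spherical symmetry. In a general head, (5) determines the order of $m^*$ when $k\ge\log^2n$, and otherwise leaves a gap.

The constants depend on source depth and conductivity, and we have not made them sharp enough to prescribe an electrode count. The analysis also assumes a known head and white noise, and the upper bounds assume full scalp coverage. Removing these assumptions is a natural next step.

## APPENDIX A
## FREQUENCY NEAR THE SCALP

We prove Lemma 2. Elliptic regularity gives $u\in H^2(T_t)$ for every $t<3t_0$. Let $\Gamma_t=\{\tau=t\}$, and put

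$$w=\sigma\nabla\tau\cdot\nabla\tau,\qquad Z=\sigma\nabla\tau/w.$$

The field $Z$ is Lipschitz, and $Z\cdot\nabla\tau=1$. Using unnormalized area, define for $0\le t\le2t_0$

$$H(t)=\int_{\Gamma_t}wu^2,\qquad F(t)=\int_{\Gamma_t}w(Z\cdot\nabla u)^2,$$

$$G(t)=\int_{\Gamma_t}\sigma\nabla u\cdot\nabla u,\qquad D(t)=\int_0^tG.$$

The zero-flux condition gives $F(0)=0$ and $D(t)=\int_{\Gamma_t}wu\,Z\cdot\nabla u$. Consequently, $D^2\le HF$.

Applying the divergence theorem to $u^2\sigma\nabla\tau$ gives

$$H'=2D+O(H).\tag{19}$$

In particular, $e^{Ct}H(t)$ is nondecreasing, so

$$c\|f\|\le\|u\|_{L^2(T_{t_0})}\le CH(t_0)^{1/2}.\tag{20}$$

The hypothesis of (b) therefore implies that of (a), with $L+C$ in place of $L$. We prove both conclusions under the hypothesis of (a), assuming $u\ne0$.

Since $\nabla\cdot\sigma\nabla u=0$, the second derivatives of $u$ cancel in the Rellich identity

$$\nabla\cdot\big[(\sigma\nabla u\cdot\nabla u)Z-2(Z\cdot\nabla u)\sigma\nabla u\big]=O(|\nabla u|^2).$$

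Integrating over $T_t$ gives

$$G(t)-2F(t)=G(0)+O(D(t)).\tag{21}$$

Thus $D'\ge2F-CD$. Wherever $D>0$, the frequency $\omega=D/H$ satisfies

$$(\log\omega)'\ge2F/D-2D/H-C\ge-C.$$

Once positive, $D$ and $H$ remain positive. Hence $e^{Ct}\omega(t)$ is nondecreasing on the interval where $H>0$.

The trace inequality, the hypothesis and (20) give $H(2t_0)\le Ce^{2L}H(t_0)$. Integrating (19) after division by $H$ yields $\int_{t_0}^{2t_0}\omega\le CL$. By monotonicity, $\omega(t)\le CL$ for all $t\le t_0$ with $H(t)>0$.

Now (19) gives $(\log H)'\le CL$ at those points. By continuity, $H(0)>0$ and

$$H(t)\le e^{CLt}H(0)\qquad(0\le t\le t_0).$$

Together with (20) and the hypothesis, this proves (a).

Finally, (21) gives $G(0)\le G(t)+CD(t)$. Average over $0<t<t_1$, where $t_1=t_0/L$. We obtain

$$G(0)\le(t_1^{-1}+C)\,\omega(t_1)H(t_1)\le CL^2H(0).$$

Since $G(0)\ge c\|\nabla_\Gamma f\|^2$, this proves (b). ■

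## APPENDIX B
## SYNTHESIS BY COLLINEAR DIPOLES

We prove Lemma 4. We first show that a dipole at $ta$, with moment $a$ and $|t|<r_0$, produces the signal

$$\sum_{l\ge1}\lambda_lt^{l-1}p_l^a,\qquad C^{-l}\le\lambda_l\le C\sqrt l\,r_0^{-l}.\tag{22}$$

The signal is axially symmetric. Let $R_l$ solve

$$(r^2\sigma R_l')'=l(l+1)\sigma R_l,\qquad R_l(r)=r^l\text{ for }r<r_0,$$

and put $\phi_l=\sigma(1)R_l'(1)$. Green's identity with the solution $R_l(|x|)p_l^a(x/|x|)$ gives the expansion in (22), with

$$\lambda_l=\frac{l\sqrt{2l+1}}{4\pi\phi_l}.$$

Both $R_l$ and $r^2\sigma R_l'$ are positive and increasing, so $\phi_l\ge lr_0^{l+1}$. On $[r_0,1]$, the pair $(R_l,r^2\sigma R_l'/l)$ solves a linear system with coefficients $O(l)$. Gronwall's inequality gives $\phi_l\le C^l$. This proves (22).

Write $f=\sum_{l=1}^Lc_lp_l^a$, and define

$$\Phi(z)=\sum_{l=1}^L\frac{c_l}{\lambda_l}z^{-l}.$$

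Its coefficients are bounded by $C^L$. We approximate $\Phi$ by a rational function with prescribed poles, following the classical method of [21].

Fix $\rho\in(r_2,r_0)$. Take $N=C_0L$ equally spaced points $t_j$ in the chosen interval $\pm[r_1,r_2]$, and form the Blaschke product

$$\Theta(z)=\prod_{j=1}^N\frac{\rho(z-t_j)}{\rho^2-t_jz}.$$

It has modulus one on $|z|=\rho$. On $|z|=\rho/2$, its modulus is at most $\beta^N$ for a fixed $\beta<1$.

Let $\Psi$ be the principal part of $\Theta\Phi$ at zero. This is a polynomial in $1/z$ of degree at most $L$, with no constant term. Cauchy's formula on $|z|=\rho/2$ bounds its coefficients by $C^L\beta^N$. Hence

$$|\Psi(z)|\le C^L\beta^N\qquad(|z|\ge r_1),\tag{23}$$

with $C$ independent of $C_0$.

The function $(\Theta\Phi-\Psi)/\Theta$ vanishes at infinity, and its only possible poles are simple poles at the $t_j$. Therefore

$$\Phi-\frac\Psi\Theta=\sum_j\frac{b_j}{z-t_j},\qquad b_j=-\frac{\Psi(t_j)}{\Theta'(t_j)}\in\mathbb R.$$

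Let $\nu$ have moment $b_ja$ at $t_ja$. Set $c_l=0$ for $l>L$. Comparing Laurent coefficients on $|z|=\rho$ and using (23) gives

$$\Big|\sum_jb_jt_j^{l-1}-\frac{c_l}{\lambda_l}\Big|\le\rho^lC^L\beta^N\qquad(l\ge1).$$

Since $\rho<r_0$, (22) now yields $\|f_\nu-f\|\le C^L\beta^N$. This is at most $e^{-L}$ for a large enough integer $C_0$.

Equal spacing gives

$$\prod_{i\ne j}|t_j-t_i|=(j-1)!\,(N-j)!\Big(\frac{r_2-r_1}{N-1}\Big)^{N-1}\ge c^N.$$

Thus $|\Theta'(t_j)|\ge c^N$, and (23) gives $|\nu|\le e^{C_1L}$. Neither the $t_j$ nor the $b_j$ depend on $a$, so the construction commutes with rotations. ■
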